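\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\setlist{noitemsep,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\N}{\operatorname{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\Sample}{\mathsf{Sample}}

\title{Nearly Maximal Couplings of Metropolis--Hastings Chains\\ at All Times}
\author{Claude}
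\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coupling inequality limits the probability that two Markov chains have met by time $t$. For the Metropolis--Hastings algorithm, general-purpose couplings are known to reach this limit at $t=1$, but they can be arbitrarily slow afterwards. We construct a non-Markovian coupling with exact marginals that reaches the limit at $t=1$ and comes within any prescribed positive errors $\varepsilon_t$ at all later times simultaneously. If rejection is possible at one of the starting points, the errors can be made relative. The construction needs only proposal draws and evaluations of the proposal density and acceptance rate, and it applies whenever some coupling meets almost surely. We also prove that no algorithm with this access can remove the error at any $t\geq2$, even for Gaussian random walk proposals and smooth targets on the line, and we give upper and lower bounds on the computation cost.
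\end{abstract}

\section{Introduction}

Couplings of the Metropolis--Hastings (MH) algorithm are judged by how soon the two chains meet. The meeting time $\tau$ determines the sharpness of convergence diagnostics \citep{Johnson1998,Biswas2019} and affects the efficiency of unbiased estimators \citep{Jacob2020}. Its tail $\P(\tau>t)$ is at least the total variation distance $\TV_t$ between the laws of the chains at time $t$, and some coupling attains this bound for every $t$ \citep{Griffeath1975,Pitman1976,Goldstein1979}. That coupling is built from the $t$-step transition laws, which a user of MH does not know.

\citet{OWJ} showed that the bound at $t=1$ can be attained with only proposal draws and evaluations of the proposal density and acceptance rate. They left the design of non-Markovian couplings as a topic for further work. We extend their result from the first step to the whole trajectory, for the same class of kernels and with the same access to them. Given any positive sequence $(\varepsilon_t)$, however fast it decays, our coupling has exact marginals and satisfies
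\[
\TV_t\;\leq\;\P(\tau>t)\;\leq\;(1+\varepsilon_t)\,\TV_t\qquad\text{for all }t,
\]
with $\P(\tau>1)=\TV_1$. We require only that $\TV_t\to0$ and that one of the starting points has a positive rejection probability. Without the second condition, the upper bound becomes $\TV_t+\varepsilon_t$.

Section~\ref{sec:setting} fixes notation and reviews earlier couplings. Section~\ref{sec:main} gives the construction and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:examples} treats two families of examples, which show that the theorem is sharp: $\varepsilon_t$ cannot be zero at any $t\geq2$, and the rejection condition cannot be dropped from the relative bound. Section~\ref{sec:discussion} discusses limitations and open questions. The longer proofs are in the appendix.

\section{Couplings of Metropolis--Hastings Chains}
\label{sec:setting}

\subsection{Setting and Notation}

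We write $u\wedge v=\min(u,v)$ and $u^\pm=\max(\pm u,0)$. Let $\calX$ be a Polish space with a $\sigma$-finite base measure $\mathrm{d}z$. Let $Q$ be a non-atomic proposal kernel with density $q$, and let $a:\calX^2\to[0,1]$ be an acceptance rate. Both $q$ and $a$ are jointly measurable. As in \citet{OWJ}, the associated \emph{MH-like kernel} is
\[
P(w,\mathrm{d}z)=f(w,z)\diff z+r(w)\,\delta_w(\mathrm{d}z),\qquad f=qa,\qquad r(w)=1-\int f(w,z)\diff z .
\]

Fix starting points $x\neq y$ and put $\TV_t=\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\TV}$. Since $Q$ is non-atomic, we may set $q(\cdot,x)=q(\cdot,y)=0$ and let the base measure give mass one to each of $x$ and $y$. This changes neither $Q$ nor $P$. One step of the chain then acts on densities by
\[
\calP h(z)=r(z)h(z)+\int h(w)f(w,z)\diff w,
\]
and $P^t(x,\cdot)$ has density $p_t(x,\cdot)=\calP^t1_{\{x\}}$, and likewise for $y$. We set
\[
\Delta_t=p_t(x,\cdot)-p_t(y,\cdot),\qquad m_t=p_t(x,\cdot)+p_t(y,\cdot),\qquad\text{so that}\quad \TV_t=\int\Delta_t^+\diff z .
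\]

A \emph{coupling} is a joint construction of two $P$-chains $(X_t)$ and $(Y_t)$, started at $x$ and $y$, and of a time $\tau\leq\infty$ such that $X_t=Y_t$ for all $t\geq\tau$. Every coupling satisfies $\P(\tau>t)\geq\P(X_t\neq Y_t)\geq\TV_t$.

A \emph{call} is a draw from some $Q(w,\cdot)$ or an evaluation of $q$ or $a$, and \emph{cost} means the number of calls. A coupling is \emph{implementable with horizon} $T\leq\infty$ if it is produced by a randomized algorithm that accesses $P$ only through calls, halts almost surely, and returns both paths up to time $\tau\wedge T$. Chains that have met are continued with common steps, and others with independent steps. The number $r(z)$ is not available to such an algorithm. However, it can flip a coin with success probability $r(z)$ by running one MH step from $z$.

\subsection{Status Quo: Maximality for a Single Step}
\label{sec:statusquo}

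\citet{OWJ} give three implementable couplings with $\P(\tau>1)=\TV_1$. The simplest, $\bar P_{\mathrm{MI}}$, draws $X_1$ and, if it differs from $x$, sets $Y_1=X_1$ with probability $1\wedge f(y,X_1)/f(x,X_1)$. Otherwise it draws $Y_1$ from the residual by rejection sampling. \citet{OW} characterized all couplings of MH kernels, including the one-step maximal ones. Later work has improved scaling with the dimension \citep{PS} and has treated many chains at once \citep{CD,Phan}. Non-Markovian couplings over a fixed horizon have been built for kinetic Langevin dynamics \citep{BCS}.

Maximality at all times has been implemented in special cases. \citet{DJKW} prove that the common draws coupling of the independence sampler has this property, and report knowing no other such example in MCMC. The classical construction can also be sampled when a transition matrix is given explicitly \citep{Boles}. For a single pair of distributions, ensembles of draws have been used to raise the meeting probability, by \citet{CS} for rejection samplers and in \citetext{\citealp{SampleOnly}} for discrete laws known only through samples. We know of no earlier method that approaches $\TV_t$ at all times for general MH-like kernels.

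Iterating a one-step coupling cannot do this, since Markovian couplings may be much slower than the coupling inequality allows \citep{BK,KR}. For a simple instance, take one unit interval for each of $x$ and $y$ and one for each row, column and square of an $n\times n$ grid. A step selects an interval and moves to a uniform point in it. From the interval of $x$ it selects a random row, and from that of $y$ a random column. From a row or column it selects a random square in that row or column. From a square it selects a random square with probability $1/n$, and otherwise the same square. Then $\TV_2=0$. Under a Markovian coupling, however, $X_2$ and $Y_2$ share a square with probability at most $1/n$, and chains in different squares meet with probability at most $2/n$ per step. Every Markovian coupling thus has $\E[\tau]\geq(n-1)/2$. The coupling below achieves $\E[\tau]\leq2+\varepsilon$ for any $\varepsilon>0$.

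\section{Nearly Maximal Couplings}
\label{sec:main}

In the construction of \citet{Pitman1976}, the chains that have not met by time $t-1$ have densities $\Delta_{t-1}^+$ and $\Delta_{t-1}^-$. At time $t$ the first chain meets the second with probability
\begin{equation}\label{eq:ideal}
1\wedge\frac{\calP\Delta_{t-1}^-(X_t)}{\calP\Delta_{t-1}^+(X_t)} .
\end{equation}
We replace these intractable densities with particle estimates, which raises three difficulties. First, a particle that rejects its proposal remains an atom, which no other particle can hit. We therefore use particles only as sources of accepted moves, and estimate the rejected mass pointwise. Second, errors made at early times persist. We average them out by merging independent particle systems as time advances. Third, inserting estimates in \eqref{eq:ideal} would bias the law of $Y$. We remove this bias by making $X$ itself part of the system.

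Several ingredients have precedents. Cancellation of signed particles is used in quantum Monte Carlo \citep{Booth}, and \citet{JY} maximally couple particle mixtures in filtering. Inserting a distinguished path is the idea behind size-biased trees \citep{LPP} and conditional sequential Monte Carlo \citep{ADH}. Our meeting probability has the form of a pseudo-marginal acceptance ratio \citep{AR}.

\subsection{Signed Ensembles}
\label{sec:ensembles}

A \emph{schedule} is a sequence of positive integers $k_1,k_2,\dots$. We put $N_0=1$ and $N_t=k_1\cdots k_t$. A path $\gamma$ in $\calX$ is \emph{positive} if it starts at $x$ and \emph{negative} if it starts at $y$. We write $e(\gamma)$ for its endpoint and $\gamma z$ for its extension by the point $z$.

An \emph{ensemble} of level $0$ is empty. An ensemble $\calE$ of level $t\geq1$ is an unordered collection of $k_t$ pairs $(\calE_j,\Pi_j)$. Here $\calE_j$ is an ensemble of level $t-1$ and $\Pi_j$ is a finite multiset of paths with $t-1$ steps. The paths \emph{stored} in $\calE$ are those in the $\Pi_j$ together with those stored in the $\calE_j$, and $|\calE|$ is their number.

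Algorithm~\ref{alg:probe} uses an ensemble to estimate $N_t\Delta_t(z)$. When the estimate $S$ is nonzero, it comes with a path that ends at $z$ and has the sign of $S$. Each invocation uses fresh randomness, and the binomial variables are sums of $r(z)$-coins.

\begin{algorithm}[ht]
\caption{Draw $(S,\gamma)\sim\Probe(\calE,z)$, for $\calE$ of level $t$}\label{alg:probe}
\begin{enumerate}
\item If $t=0$, return $S=1(z=x)-1(z=y)$ and $\gamma=(z)$
\item For each $j$, independently draw $(S_j,\gamma_j)\sim\Probe(\calE_j,z)$ and $R_j\sim\Bin(N_{t-1},r(z))/N_{t-1}$
\item Form an unordered list $L$ of weighted paths, omitting zero weights:
\begin{enumerate}
\item $\gamma_jz$ with weight $R_j|S_j|$, for each $j$
\item $\gamma' z$ with weight $f(e(\gamma'),z)$, for each $j$ and each $\gamma'\in\Pi_j$
\end{enumerate}
Let $A$ and $B$ be the total weights of the positive and negative paths in $L$
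\item Set $S=A-B$. If $S\neq0$, draw $\gamma$ from the paths in $L$ with the sign of $S$, in proportion to their weights. Return $(S,\gamma)$
\end{enumerate}
\end{algorithm}

Each ensemble defines a measure on paths,
\[
\Lambda_\calE(\cdot)=\int\E\big[\,|S|\,1(\gamma\in\cdot)\,\big]\diff z,\qquad (S,\gamma)\sim\Probe(\calE,z).
\]
Since $R_j\leq1$ and $f\leq q$, induction on the level gives
\[
|S|\leq G_\calE(z):=N_t\,1(z\in\{x,y\})+\sum_{\gamma'\text{ stored in }\calE}q(e(\gamma'),z).
\]
The candidates in Algorithm~\ref{alg:sample} form a Poisson process with intensity $G_\calE$. By marking and thinning, for $t\geq1$ its output is a Poisson process with intensity $\Lambda_\calE$. For $t=0$ the output is deterministic, and its counting measure equals $\Lambda_\calE$.

\begin{algorithm}[ht]
\caption{Draw $\Pi\sim\Sample(\calE)$, for $\calE$ of level $t$}\label{alg:sample}
\begin{enumerate}
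\item If $t=0$, return $\{(x),(y)\}$
\item Independently create candidates: $\Pois(N_t)$ copies of each of $x$ and $y$, and $\Pois(1)$ draws from $Q(e(\gamma'),\cdot)$ for each $\gamma'$ stored in $\calE$
\item For each candidate $z$, draw $(S,\gamma)\sim\Probe(\calE,z)$ and keep $\gamma$ with probability $|S|/G_\calE(z)$
\item Return the kept paths
\end{enumerate}
\end{algorithm}

The ensemble of level $0$ is called \emph{free}. A free ensemble of level $t$ consists of $k_t$ independent pairs, each with $\calE_j$ free and $\Pi_j\sim\Sample(\calE_j)$. It can be drawn with finitely many calls. We write $\P_{t,z}$ and $\E_{t,z}$ for the experiment of drawing a free ensemble of level $t$ and probing it at $z$, and we set
\[
\alpha_t(z)=\E_{t,z}[S^+]/N_t,\qquad\beta_t(z)=\E_{t,z}[S^-]/N_t .
\]

\begin{lemma}\label{lem:mean}
For every schedule and almost every $z$, we have $\alpha_t(z)\leq p_t(x,z)$, $\beta_t(z)\leq p_t(y,z)$ and $\alpha_t(z)-\beta_t(z)=\Delta_t(z)$.
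\end{lemma}

\begin{proof}
The case $t=0$ is immediate. For $t\geq1$ we have $\E[R_j]=r(z)$, and the endpoints of the positive paths in $\Pi_j$ have mean density $N_{t-1}\alpha_{t-1}$. Hence $\E_{t,z}[A]=N_t\calP\alpha_{t-1}(z)$, and in the same way $\E_{t,z}[B]=N_t\calP\beta_{t-1}(z)$. The claims follow by induction, because $S^+\leq A$, $S^-\leq B$ and $S=A-B$.
\end{proof}

\subsection{A Full-trajectory Coupling with Exact Marginals}

Algorithm~\ref{alg:main} runs $X$ as an ordinary MH chain and maintains an ensemble that contains its moves. An accepted move is stored as an extra path. A rejected move is counted as one of the coins in $R_1$. When a meeting occurs, the entire past of $Y$ is read from the list $L$, which is why the coupling is not Markovian. For $T=1$ and $k_1=1$ the algorithm reduces to $\bar P_{\mathrm{MI}}$.

\begin{algorithm}[ht]
\caption{Draw coupled paths with horizon $T\leq\infty$}\label{alg:main}
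\begin{enumerate}
\item Set $X_0=x$ and $S=1$, and let $\calE$ be the ensemble of level $0$
\item For $t=1,2,\dots$ while $t\leq T$
\begin{enumerate}
\item Draw $X_t\sim P(X_{t-1},\cdot)$ and put $z=X_t$
\item Set $\calE_1=\calE$, draw free ensembles $\calE_2,\dots,\calE_{k_t}$ of level $t-1$, and draw $\Pi_j\sim\Sample(\calE_j)$ for each $j$
\item Draw $(S_j,\gamma_j)$ and $R_j$ for each $j$, as in Step 2 of Algorithm~\ref{alg:probe}
\item If the move in (a) was accepted and $t\geq2$, add $X_{0:t-1}$ to $\Pi_1$
\item If it was rejected, reset $(S_1,\gamma_1)=(S,X_{0:t-1})$ and redraw $R_1\sim\{1+\Bin(N_{t-1}-1,r(z))\}/N_{t-1}$
\item Set $\calE=\{(\calE_j,\Pi_j)\}_{j}$ and form $L$, $A$ and $B$ as in Step 3 of Algorithm~\ref{alg:probe}
\item With probability $1\wedge(B/A)$, draw $Y_{0:t}$ from the negative paths in $L$ in proportion to their weights, set $\tau=t$ and return. Else set $S=A-B$
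\end{enumerate}
\item Repeat Steps 1--2 independently, with $x$ and $y$ exchanged, until a run completes $T$ iterations without meeting. Take the MH path of that run as $Y_{0:T}$, set $\tau=\infty$ and return
\end{enumerate}
\end{algorithm}

\begin{prop}\label{prop:valid}
For every schedule and every finite $t\leq T$, Algorithm~\ref{alg:main} satisfies
\[
\P(\tau>t,\;X_t\in\mathrm{d}z)=\alpha_t(z)\diff z .
\]
If $T<\infty$, or if $\int\alpha_t\diff z\to0$, it halts almost surely and returns a coupling.
\end{prop}

The proof is in Appendix~\ref{app:valid}. The schedule therefore has no effect on the marginal laws. It determines the \emph{excess}
\[
\eta_t:=\P(\tau>t)-\TV_t=\int(\alpha_t-\Delta_t^+)\diff z\in[0,1],
\]
which is a function of $k_1,\dots,k_t$. Every probe at $x$ is nonnegative and every probe at $y$ is nonpositive, so these two points contribute nothing to $\eta_t$. Elsewhere a probe of level one is deterministic. Thus $\eta_1=0$.

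\subsection{Near-maximality at All Times from a Self-tuning Schedule}

A large $k_t$ makes $\eta_t$ small, whatever the earlier choices were. How large it must be depends on $P$. We find a suitable value by simulation, without estimating $\TV_t$.

A \emph{trial} for $(k_1,\dots,k_t)$ proceeds as follows. Toss a fair coin, and run $t$ iterations of Steps 1--2 of Algorithm~\ref{alg:main}, exchanging $x$ and $y$ on tails. If there is no meeting, probe an independent free ensemble of level $t$ at the endpoint of the MH path. Call the result $S'$, with the original sign convention. The trial ends in a \emph{conflict} if there is no meeting and either the coin showed heads and $S'\leq0$, or it showed tails and $S'\geq0$.

\begin{algorithm}[ht]
\caption{Choose $k_t$, given $k_1,\dots,k_{t-1}$ and a tolerance $\delta\in(0,1]$}\label{alg:tune}
\begin{enumerate}
\item For $k=1,2,\dots$
\begin{enumerate}
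\item Run $\lceil32\,\delta^{-2}\log(2^{k+1}/\delta)\rceil$ independent trials for $(k_1,\dots,k_{t-1},k)$
\item If the fraction of conflicts is at most $\delta/8$, return $k_t=k$
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:tune}
For any $k_1,\dots,k_{t-1}$ and $\delta$, Algorithm~\ref{alg:tune} halts almost surely, and its output satisfies $\E[\eta_t]\leq\delta$.
\end{lemma}

\begin{proof}
Let $\zeta_k$ be the probability of a conflict when $k_t=k$. Proposition~\ref{prop:valid}, applied to both orders of $x$ and $y$, gives
\[
2\zeta_k=\int\big\{\alpha_t(z)\,\P_{t,z}(S\leq0)+\beta_t(z)\,\P_{t,z}(S\geq0)\big\}\diff z .
\]
Put $\omega=\P_{t,z}(S>0)$. By Lemma~\ref{lem:mean} the integrand is at least
\[
\alpha_t(1-\omega)+\beta_t\omega=\alpha_t-\omega\Delta_t\geq\alpha_t-\Delta_t^+ .
\]
Hence $\eta_t\leq2\zeta_k$.

For almost every $z$, the variable $S/N_t$ is under $\P_{t,z}$ an average of $k$ independent copies of an integrable variable. That variable has mean $\Delta_t(z)$ and a law that does not depend on $k$. Thus $S/N_t\to\Delta_t(z)$ in $L^1$ as $k\to\infty$. It follows that $\alpha_t\to\Delta_t^+$ and $\beta_t\to\Delta_t^-$. Also $\P_{t,z}(S\leq0)\to0$ where $\Delta_t>0$, and $\P_{t,z}(S\geq0)\to0$ where $\Delta_t<0$. The integrand therefore tends to zero. It is bounded by $m_t$, so $\zeta_k\to0$. Once $\zeta_k\leq\delta/16$, Markov's inequality shows that each round stops with probability at least $1/2$. This proves that the algorithm halts.

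If $\zeta_k>\delta/4$, Hoeffding's inequality bounds the probability of stopping in round $k$ by $\delta2^{-k-1}$. The returned value thus has $\zeta_k>\delta/4$ with probability at most $\delta/2$. Since $\eta_t\leq1\wedge2\zeta_k$, we obtain $\E[\eta_t]\leq\delta/2+\delta/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\varepsilon_2,\varepsilon_3,\dots$ be positive numbers and let $1\leq T\leq\infty$. Let $P$ be any MH-like kernel and let $x\neq y$. If $T=\infty$, assume that $\TV_t\to0$.
\begin{enumerate}[label=(\alph*)]
\item There is an implementable coupling with horizon $T$ such that $\P(\tau>1)=\TV_1$ and
\[
\P(\tau>t)\leq\TV_t+\varepsilon_t\qquad\text{for all integers }2\leq t\leq T .
\]
\item If $r(x)+r(y)>0$, there is an implementable coupling with horizon $T$ such that $\P(\tau>1)=\TV_1$ and
\[
\P(\tau>t)\leq(1+\varepsilon_t)\,\TV_t\qquad\text{for all integers }2\leq t\leq T .
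\]
\end{enumerate}
In each case one algorithm serves for all $P$. Its inputs are $x$, $y$, $T$ and $(\varepsilon_t)$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon_t\leq1/t$. Run Algorithm~\ref{alg:main} with $k_1=1$. When $k_t$ is first needed, choose it by Algorithm~\ref{alg:tune} with a tolerance $\delta_t$, using separate randomness. The runs in Step 3 use the same schedule. Since the schedule is independent of the other randomness in Algorithm~\ref{alg:main}, Proposition~\ref{prop:valid} applies conditionally on it. Lemma~\ref{lem:tune} then gives
\[
\P(\tau>1)=\TV_1,\qquad\P(\tau>t)=\TV_t+\E[\eta_t]\leq\TV_t+\E[\delta_t].
\]
For (a), take $\delta_t=\varepsilon_t$.

For (b), let $\bar r=(r(x)+r(y))/2>0$. We have $P^t(x,\{x\})=r(x)^t$ and $P^t(y,\{x\})=0$, and symmetrically for $y$. Hence $\TV_t\geq\bar r^{\,t}$. We can flip $\bar r$-coins, and we use the inverse sampling estimator of \citet{Haldane}. If $M$ is the number of flips up to and including the second success, then $1/(M-1)\in(0,1]$ and
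\[
\E\Big[\frac1{M-1}\Big]=\sum_{m\geq2}\bar r^{\,2}(1-\bar r)^{m-2}=\bar r .
\]
Take $\delta_t=\varepsilon_t\prod_{i=1}^t(M_i-1)^{-1}$ with independent copies $M_i$ of $M$. Then $\E[\delta_t]=\varepsilon_t\bar r^{\,t}\leq\varepsilon_t\TV_t$.

Finally, suppose $T=\infty$. In both cases $\P(\tau>t)\to0$. Given the schedule, $\int\alpha_t\diff z$ is nonincreasing in $t$, so it tends to zero for almost every schedule. Proposition~\ref{prop:valid} shows that the algorithm halts and returns a coupling.
\end{proof}

The condition $\TV_t\to0$ is necessary for any coupling to meet almost surely. With $\varepsilon_t=\varepsilon$ and $T=\infty$, part (b) and summation by parts give
\[
\E[g(\tau)]\leq(1+\varepsilon)\,\E[g(\tau')]
\]
for every nondecreasing $g\geq0$ and the meeting time $\tau'$ of every other coupling, implementable or not. One coupling is thus nearly optimal for the mean, all higher moments and all exponential moments. Taking $\varepsilon_t\to0$ gives $\P(\tau>t)/\TV_t\to1$.

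\subsection{Explicit Schedules and Computation Cost}

When $q$ is bounded by a constant $\bar q$, the tuning step can be replaced by a formula. Define
\[
K_t=\bar q\,\Big(\int_{\calX\setminus\{x,y\}}\sqrt{m_t(z)}\diff z\Big)^2 .
\]
Informally, $K_t$ counts the regions of the size of one proposal that the chains occupy at time $t$.

\begin{prop}\label{prop:cost}
Suppose that $q\leq\bar q$.
\begin{enumerate}[label=(\alph*)]
\item For every schedule and $t\geq2$, we have $\eta_t\leq\frac12\sqrt{t(t-1)K_t/N_t}$.
\item Let $T<\infty$, $\varepsilon\in(0,1]$ and $\max(1,K_1,\dots,K_T)\leq K<\infty$. Take $k_1=\lceil T^2K/\varepsilon^2\rceil$ and $k_t=1$ for $t\geq2$. Then $\P(\tau>t)\leq\TV_t+\varepsilon/2$ for all $t\leq T$. The expected cost of Algorithm~\ref{alg:main} is $O(T^7K^2\varepsilon^{-4})$, with a universal constant.
\end{enumerate}
\end{prop}

See Appendix~\ref{app:cost} for the proof. If $T$ is large enough that $\TV_T\leq\varepsilon/2$, the coupling in (b) satisfies $\P(\tau>t)\leq\TV_t+\varepsilon$ for every $t$, including $t>T$.

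\section{Examples}
\label{sec:examples}

\subsection{Gaussian Random Walk MH}

Let $\calX=\R^d$, $Q(w,\cdot)=\N(w,\sigma^2I_d)$ and $a(w,z)=1\wedge\pi(z)/\pi(w)$. Here $\pi$ is any integrable unnormalized density with $\pi(x),\pi(y)>0$. On $\{\pi>0\}$ the chain is irreducible and aperiodic, so $\TV_t\to0$ \citep[Theorem 1 and Corollary 2]{Tierney}. The set $\{\pi<\pi(x)\}$ has positive measure, so $r(x)>0$. Theorem~\ref{thm:main}(b) therefore applies to every such target.

We can also bound $K_t$ without reference to $\pi$. We have $\|X_t-x\|\leq\sigma\sum_{i\leq t}\|Z_i\|$ for standard normal vectors $Z_i$. Jensen's inequality gives $\E\exp\{\|X_t-x\|^2/(4\sigma^2t^2)\}\leq\E\exp(\|Z_1\|^2/4)=2^{d/2}$. By the Cauchy--Schwarz inequality,
\[
\Big(\int_{\R^d\setminus\{x,y\}}\sqrt{p_t(x,z)}\diff z\Big)^2\leq2^{d/2}(4\pi\sigma^2t^2)^{d/2}=(2t)^d/\bar q,
\]
where $\bar q$ is the maximum of the Gaussian density and $\pi$ in this display is the usual constant. Hence $K_t\leq4(2t)^d$. Proposition~\ref{prop:cost} gives excess at most $\varepsilon$ up to time $T$ at expected cost $O(4^dT^{2d+7}\varepsilon^{-4})$, uniformly over all targets.

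On the other hand, the excess cannot be removed even when $d=1$.

\begin{prop}\label{prop:impossible}
Let $\calX=\R$, $Q(w,\cdot)=\N(w,1)$, $x=-1$ and $y=1$, and fix $t\geq2$. No randomized algorithm that knows $Q$ and almost surely evaluates $\pi$ at finitely many points can return a maximal coupling of $P^t(x,\cdot)$ and $P^t(y,\cdot)$ for every integrable $C^\infty$ function $\pi:\R\to(0,1]$.
\end{prop}

The proof is in Appendix~\ref{app:impossible}. The obstruction is of the kind familiar from Bernoulli factories \citep{KO}: a finite run that is possible for one input is also possible for many others. Together with Theorem~\ref{thm:main}, this settles which additive guarantees are available. \emph{For a nonnegative sequence $(\varepsilon_t)_{t\geq1}$, a single algorithm can achieve $\P(\tau>t)\leq\TV_t+\varepsilon_t$ for all $t$ and all MH-like kernels with $\TV_t\to0$ if and only if $\varepsilon_t>0$ for every $t\geq2$.}

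\subsection{Kernels with Hidden Labels}

Our second family consists of kernels on a few unit intervals. The destination of a proposal depends on a label attached to the current point, and each call reveals at most one label. These kernels, defined in Appendix~\ref{app:lower}, explain the remaining qualifications in our results.

\begin{prop}\label{prop:lower}
In each statement below, the algorithm is required to be an implementable coupling for all MH-like kernels in the stated class with $\TV_t\to0$. Let $C\geq1$.
\begin{enumerate}[label=(\alph*)]
\item No algorithm achieves $\P(\tau>2)\leq C\,\TV_2$ for all kernels with $r(x)=r(y)=0$.
\item Let $K\geq12$ and $0<\varepsilon\leq1/32$. An algorithm that achieves $\P(\tau>2)\leq\TV_2+\varepsilon$ for all kernels with $\sup_tK_t\leq K$ has worst-case expected cost $\Omega(\sqrt K+1/\varepsilon)$.
\item Consider the kernels with $r(x)=r(y)=1/2$, $\sup_tK_t\leq12$ and $\TV_t\leq3(0.9)^t$. An algorithm that achieves $\P(\tau>t)\leq C\,\TV_t$ for all $t$ on this class has unbounded expected cost on it.
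\end{enumerate}
\end{prop}

By (a), the rejection condition cannot be omitted from Theorem~\ref{thm:main}(b). By (b), the cost in Proposition~\ref{prop:cost} must grow polynomially in both $K$ and $1/\varepsilon$. By (c), no comparable cost bound exists for relative error over an infinite horizon.

\section{Discussion}
\label{sec:discussion}

The access that suffices for a maximal coupling of one MH step also suffices for a nearly maximal coupling of the whole chain. The marginals stay exact, and the error can decay at any prescribed rate. For general kernels, the first step is the only one at which the error can vanish.

These results describe what can be implemented, and we do not claim that Algorithm~\ref{alg:main} is competitive in running time. We have not tested it numerically. The exponents in Propositions~\ref{prop:cost} and~\ref{prop:lower} are far apart, and our bound for random walk proposals is exponential in the dimension. Closing the first gap, and finding structural conditions on the target that remove the exponential dependence, are natural next problems. It would also be useful to combine small ensembles with the contractive couplings of \citet{PS}, so that an ensemble is needed only once the chains are close.

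\appendix
\section{Appendix}

Appendix~\ref{app:valid} proves that Algorithm~\ref{alg:main} is a coupling, and Appendix~\ref{app:cost} bounds its excess and cost. Appendices~\ref{app:impossible} and~\ref{app:lower} prove the negative results of Section~\ref{sec:examples}.

\subsection{Validity of Algorithm~\ref{alg:main}}
\label{app:valid}

We use two size-biasing identities, valid for nonnegative measurable $F$. If $R\sim\Bin(N,r)/N$ and $R^*\sim\{1+\Bin(N-1,r)\}/N$, then
\begin{equation}\label{eq:binom}
\E[R\,F(R)]=r\,\E[F(R^*)].
\end{equation}
If $\Pi$ is a Poisson process with finite intensity $\Lambda$, the Mecke equation \citep[Theorem 4.1]{LP} states that
\begin{equation}\label{eq:mecke}
\E\Big[\sum_{\gamma\in\Pi}F(\gamma,\Pi)\Big]=\int\E\big[F(\gamma,\Pi+\delta_\gamma)\big]\,\Lambda(\mathrm{d}\gamma).
\end{equation}
The next lemma says that, until the chains meet, the state of the algorithm is a size-biased probe of a free ensemble.

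\begin{lemma}\label{lem:palm}
Let $\calE^{(t)}$ and $S^{(t)}$ be the values of $\calE$ and $S$ after iteration $t$ of Algorithm~\ref{alg:main}, and let $L^{(t)}$ be the list formed in that iteration. For all nonnegative measurable $h$ and $H$,
\begin{align}
\E\big[h(\calE^{(t)},S^{(t)},X_{0:t});\,\tau>t\big]
&=\frac1{N_t}\int\E_{t,z}\big[S^+h(\calE,S,\gamma)\big]\diff z, && t\geq0,\label{eq:after}\\
\E\big[H(\calE^{(t)},L^{(t)},X_{0:t});\,\tau\geq t\big]
&=\frac1{N_t}\int\E_{t,z}\Big[\sum_{(\gamma',w)\in L^+}w\,H(\calE,L,\gamma')\Big]\diff z, && t\geq1.\label{eq:before}
\end{align}
Here $L^\pm$ denotes the positive or negative paths of $L$, each paired with its weight $w$.
\end{lemma}

\begin{proof}
At $t=0$, both sides of \eqref{eq:after} equal $h(\emptyset,1,(x))$. Assume \eqref{eq:after} at $t-1$. We prove \eqref{eq:before} and then \eqref{eq:after} at $t$.

Under $\P_{t,z}$ the $k_t$ tuples $(\calE_j,\Pi_j,S_j,\gamma_j,R_j)$ are independent and identically distributed, and $\calE$ and $L$ do not depend on their order. On the right of \eqref{eq:before} we may therefore sum only over entries with $j=1$, and replace $1/N_t$ by $k_t/N_t=1/N_{t-1}$. This leaves two terms.

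\emph{Rejected moves.} The entry from Step 3(a) of Algorithm~\ref{alg:probe} contributes
\[
\frac1{N_{t-1}}\int\E_{t,z}\big[S_1^+R_1\,H(\calE,L,\gamma_1z)\big]\diff z .
\]
By \eqref{eq:binom}, we may replace the factor $R_1$ by $r(z)$ if we form $L$ with $R_1^*$ in place of $R_1$. Note that $z=e(\gamma_1)$ when $S_1>0$. Given $(\calE_1,S_1,\gamma_1)$, the remaining variables are $\Pi_1\sim\Sample(\calE_1)$, $R_1^*$ and the tuples with $j\geq2$. They are independent and have exactly the laws used by Algorithm~\ref{alg:main} after a rejection. Let $\bar H(\calE_1,S_1,\gamma_1)$ be the mean of $H$ over these variables. By the induction hypothesis, the contribution equals
\[
\E\big[r(X_{t-1})\,\bar H(\calE^{(t-1)},S^{(t-1)},X_{0:t-1});\,\tau>t-1\big].
\]
This is the left side of \eqref{eq:before}, restricted to a rejection at step $t$.

\emph{Accepted moves.} The entries from Step 3(b) contribute
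\[
\frac1{N_{t-1}}\int\E_{t,z}\Big[\sum_{\gamma'\in\Pi_1,\ \gamma'\text{ positive}}f(e(\gamma'),z)\,H(\calE,L,\gamma'z)\Big]\diff z .
\]
Let $\tilde H(\calE_1,\gamma',z)$ be the conditional mean of $H(\calE,L,\gamma'z)$ given $\calE_1$, with $\gamma'$ added to $\Pi_1$ if $t\geq2$. The contribution then equals
\[
\frac1{N_{t-1}}\,\E\Big[\int_{\gamma'\text{ positive}}\Lambda_{\calE_1}(\mathrm{d}\gamma')\int f(e(\gamma'),z)\,\tilde H(\calE_1,\gamma',z)\diff z\Big],
\]
where $\calE_1$ is free of level $t-1$. For $t\geq2$ this is \eqref{eq:mecke}, applied given $\calE_1$. For $t=1$ it holds because $\Pi_1$ is deterministic and equals $\Lambda_{\calE_1}$. By the definition of $\Lambda$ and the induction hypothesis, the last display equals
\[
\E\Big[\int f(X_{t-1},z)\,\tilde H(\calE^{(t-1)},X_{0:t-1},z)\diff z;\ \tau>t-1\Big].
\]
This is the left side of \eqref{eq:before}, restricted to an acceptance at step $t$. Adding the two terms proves \eqref{eq:before}.

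Taking $H=1(A=0)$ shows that $A>0$ almost surely in Step 2(g). That step continues with probability $(A-B)^+/A$. Now take $H=h(\calE,A-B,\gamma')(A-B)^+/A$, with $H=0$ when $A=0$. When $S>0$, a probe selects each positive path with probability $w/A$. Thus \eqref{eq:before} becomes \eqref{eq:after} at $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
The formula for $\P(\tau>t,X_t\in\mathrm{d}z)$ is a special case of \eqref{eq:after}. The process $X$ is a $P$-chain by construction, so it remains to treat $Y$.

For a measure $V$ on paths, let $V\otimes P$ denote its extension by one $P$-step. Define
\[
V_t(\cdot)=\frac1{N_t}\int\E_{t,z}\big[S^-1(\gamma\in\cdot)\big]\diff z,\qquad\text{so that}\quad V_0=\delta_{(y)} .
\]
Let $\nu_L$ be the distribution on negative paths of $L$ proportional to their weights, with $\nu_L=0$ if $B=0$. For $t\geq1$ we have the three identities
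\begin{align*}
V_t&=\frac1{N_t}\int\E_{t,z}\big[(B-A)^+\,\nu_L\big]\diff z,\\
\P(\tau=t,\,Y_{0:t}\in\cdot)&=\frac1{N_t}\int\E_{t,z}\big[(A\wedge B)\,\nu_L\big]\diff z,\\
V_{t-1}\otimes P&=\frac1{N_t}\int\E_{t,z}\big[B\,\nu_L\big]\diff z .
\end{align*}
The first restates Step 4 of Algorithm~\ref{alg:probe}. The second is \eqref{eq:before} with $H=\{1\wedge(B/A)\}\,\nu_L(\cdot)$. For the third, write $B\nu_L=\sum_{(\gamma',w)\in L^-}w\,\delta_{\gamma'}$. Since $\E[R_j]=r(z)$, the entries from Step 3(a) give the rejection part of $V_{t-1}\otimes P$. Since the negative paths in $\Pi_j$ have mean measure $N_{t-1}V_{t-1}$, the entries from Step 3(b) give the acceptance part.

It follows that $V_{t-1}\otimes P=V_t+\P(\tau=t,Y_{0:t}\in\cdot)$. After $\tau$, the path $Y$ is extended by fresh $P$-steps. Induction on $t$ therefore gives
\begin{equation}\label{eq:telescope}
\mu_t=V_t+\P(\tau\leq t,\,Y_{0:t}\in\cdot),
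\end{equation}
where $\mu_t$ is the law of the first $t$ steps of a $P$-chain from $y$. In particular, $V_t$ has mass $\P(\tau>t)$.

If $T=\infty$ and this mass tends to zero, then $\tau<\infty$ almost surely. Projecting \eqref{eq:telescope} onto the first $s$ steps and letting $t\to\infty$ gives $Y_{0:s}\sim\mu_s$ for every $s$.

If $T<\infty$, apply \eqref{eq:after} with $x$ and $y$ exchanged. It shows that $V_T$ is the law of the MH path of an exchanged run, restricted to the event of no meeting. Step 3 is reached with probability equal to the mass of $V_T$. If that mass is positive, Step 3 halts almost surely and samples the normalized $V_T$. By \eqref{eq:telescope}, $Y_{0:T}\sim\mu_T$.
\end{proof}

\subsection{Excess and computation cost of Algorithm~\ref{alg:main}}
\label{app:cost}

\begin{proof}[Proof of Proposition~\ref{prop:cost}(a)]
We show that for almost every $z\notin\{x,y\}$,
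\begin{equation}\label{eq:var}
\Var_{t,z}(S)\leq N_t\,\bar q\,t(t-1)\,m_t(z).
\end{equation}
The result then follows by integration, since $\E[S^+]-(\E S)^+=\frac12(\E|S|-|\E S|)\leq\frac12\sqrt{\Var S}$.

Put $g_k(w,\cdot)=\calP^{k-1}f(w,\cdot)$ and $\rho_k(z)=\sum_{i=0}^{k-1}r(z)^i$, so that $\rho_k\leq k$ and $(1-r)\rho_k\leq1$. The operator $\calP$ preserves integrals, and $\calP h\leq rh+\bar q$ for every sub-probability density $h$. By induction, $g_k(w,z)$, $p_k(x,z)$ and $p_k(y,z)$ are all at most $\bar q\rho_k(z)$. Dropping nonnegative terms from $m_t=\calP^{t-u}m_u$ also gives, for $u<t$,
\begin{equation}\label{eq:drop}
\int m_u(w)\,g_{t-u}(w,z)\diff w\leq m_t(z),\qquad r(z)^{t-u}m_u(z)\leq m_t(z).
\end{equation}
Let $s_\calE(z)$ be the mean of $S$ in $\Probe(\calE,z)$, and write $s_u$ for $s_\calE$ when $\calE$ is free of level $u$. We bound the variance due to the ensemble and the variance due to the probe separately.

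\emph{The ensemble.} For $\calE$ of level $u+1$, the definitions give
\[
s_\calE=\sum_j\Big\{\calP s_{\calE_j}+\int\sgn(\gamma)\,f(e(\gamma),\cdot)\,(\Pi_j-\Lambda_{\calE_j})(\mathrm{d}\gamma)\Big\}.
\]
Apply $\calP^{t-u-1}$ and evaluate at $z$. For a free ensemble the summands are independent. For $u\geq1$, the resulting Poisson integral has, given $\calE_j$, mean zero and variance $\int g_{t-u}(e(\gamma),z)^2\Lambda_{\calE_j}(\mathrm{d}\gamma)$. By Lemma~\ref{lem:mean}, the endpoint density of $\E[\Lambda_{\calE_j}]$ is at most $N_um_u$. Hence $W_u:=\Var(\calP^{t-u}s_u(z))/N_u$ satisfies
\[
W_{u+1}\leq W_u+\int m_u(w)\,g_{t-u}(w,z)^2\diff w\leq W_u+\bar q\,\rho_{t-u}(z)\,m_t(z).
\]
A free ensemble of level one is deterministic, so $W_1=0$. Therefore
\begin{equation}\label{eq:var1}
\frac{\Var(s_t(z))}{N_t}\leq\bar q\,m_t(z)\sum_{k=1}^{t-1}\rho_k(z)\leq\bar q\,m_t(z)\,\frac{t(t-1)}2 .
\end{equation}

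\emph{The probe.} Let $U_t=\E_{t,z}[(S-s_\calE(z))^2]/N_t$, so that $U_1=0$. We now suppress the argument $z$. Given an ensemble of level $u+1$, only the independent terms $R_jS_j$ of $S$ are random. Since $\E[R_j^2]\leq r$,
\[
\Var(R_jS_j\mid\calE)\leq r\Var(S_j\mid\calE_j)+\frac{r(1-r)}{N_u}\,s_{\calE_j}^2 .
\]
Thus $U_{u+1}\leq rU_u+r(1-r)\E[(s_u/N_u)^2]$. We have $|\Delta_u|\leq m_u\wedge\bar q\rho_u$, so the first inequality in \eqref{eq:var1} gives
\[
(1-r)\,\E[(s_u/N_u)^2]=(1-r)\Delta_u^2+(1-r)\frac{\Var(s_u)}{N_u^2}\leq\bar q\,m_u+(u-1)\,\bar q\,m_u .
\]
By \eqref{eq:drop},
\[
U_t\leq\sum_{u=1}^{t-1}r^{t-u}\,u\,\bar q\,m_u\leq\bar q\,m_t\,\frac{t(t-1)}2 .
\]
Adding this to \eqref{eq:var1} proves \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}(b)]
Here $N_t=N:=k_1\geq T$ for all $t\geq1$, and the bound on the excess follows from (a). A probe of $\calE$ costs $O(|\calE|+TN)$ calls, and $\Sample(\calE)$ probes $2N+|\calE|$ candidates on average. We therefore need the second moment of $|\calE|$.

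For $u\geq1$, let $\ell_u$ be the mass of $\Lambda_{\calE^{(u)}}$, and let $n_u$ be the number of paths newly stored in iteration $u+1$. Set both to zero on $\{\tau\leq u\}$. From $|S|\leq A+B$, the mass of any $\Lambda_\calE$ of positive level is at most
\[
\sum_j\Big\{\int r(e(\gamma))\,\Lambda_{\calE_j}(\mathrm{d}\gamma)+\sum_{\gamma\in\Pi_j}\big(1-r(e(\gamma))\big)\Big\}.
\]
It follows that $\ell_1\leq2N$ and $\ell_{u+1}\leq\ell_u+\xi_u+1$. Here $\xi_u$ is a centered Poisson integral with conditional variance at most $\ell_u$, and the last term accounts for Step 2(d). In $L^2$ norm,
\[
\|\ell_{u+1}\|_2\leq\big(\|\ell_u\|_2^2+\|\ell_u\|_2\big)^{1/2}+1\leq\|\ell_u\|_2+\tfrac32 .
\]
The same bound holds for $\|n_u\|_2$, because $n_u$ is conditionally at most one plus a $\Pois(\ell_u)$ variable. Hence $\|n_u\|_2\leq4N$ for $u<T$, and the total number of stored paths has $L^2$ norm at most $4TN$.

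Each iteration thus has expected cost $O(T^2N^2)$, and Steps 1--2 have expected cost $O(T^3N^2)$. Step 3 is reached with probability $p=\P(\tau>T)$, and if $p>0$ it then uses $1/p$ independent runs on average. By Wald's identity it adds at most the expected cost of one exchanged run. The total is $O(T^3N^2)=O(T^7K^2\varepsilon^{-4})$.
\end{proof}

\subsection{Impossibility of exact maximality after the first step}
\label{app:impossible}

\begin{proof}[Proof of Proposition~\ref{prop:impossible}]
We construct a target with $\Delta_t>0$ on an interval $I$, and countably many targets with $\Delta_t<0$ on $I$. On any finite set, one of the latter will agree with the former. Let $\varphi\leq1$ be the standard normal density, and let $|\cdot|$ denote Lebesgue measure on sets.

If $\pi\leq1$, $\pi(z)=1$ and $z\notin\{x,y\}$, then $f(w,z)=\varphi(z-w)$ for all $w$. Splitting on the last accepted move gives
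\begin{equation}\label{eq:lastjump}
\Delta_t(z)=\sum_{s=0}^{t-1}r(z)^{t-1-s}\big\{\E[\varphi(z-X_s)]-\E[\varphi(z-Y_s)]\big\}.
\end{equation}

\emph{A comparison chain.} For an interval $J$, consider the chain that accepts a proposal exactly when it lies in $J$. Let $D_J(z)$ be the right side of \eqref{eq:lastjump} for this chain. It is continuous in $z$, and reflection gives $D_{-J}(z)=-D_J(-z)$. Take $J=[2,2+l]$. From $w=\pm1$, the comparison chain is in $J$ at time $s$ with probability $sl\varphi(2-w)+O(l^2)$, and otherwise it is still at $w$. Its rejection probability at $0$ is $1-O(l)$. Therefore
\[
D_J(0)=\binom t2\,l\,\big(\varphi(3)-\varphi(1)\big)\big(\varphi(2)-\varphi(1)\big)+O(l^2).
\]
As $t\geq2$, this is positive for small $l$. Fix such an $l$, and fix $c>0$ with $D_J\geq c$ near $0$.

\emph{Stability.} For $\pi:\R\to(0,1]$, let
\[
\kappa(\pi,J)=|\{w\in J:\pi(w)<1\}|+\int_{\R\setminus J}\pi,
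\]
where the integral is with respect to Lebesgue measure. Suppose $\pi(x)=\pi(y)=\pi(z)=1$. Run the MH chain and the comparison chain with the same proposals. Call a step bad if the proposal lies in $J\cap\{\pi<1\}$, or lies outside $J$ and is accepted by MH. Until the first bad step, the chains coincide and remain in $\{\pi=1\}$. From there a step is bad with probability at most $\kappa$. Thus each expectation in \eqref{eq:lastjump} differs between the two chains by at most $s\kappa$. The rejection probabilities at $z$ differ by at most $\kappa$. Hence
\begin{equation}\label{eq:stable}
|\Delta_t(z)-D_J(z)|\leq2t^2\kappa(\pi,J),
\end{equation}
and the same holds with $-J$ in place of $J$.

\emph{The targets.} Put $\kappa_0=c/(8t^2)$. Choose a symmetric open interval $I\subset(-\frac12,\frac12)$ around $0$ with $|I|\leq\kappa_0/2$ and $D_J\geq c$ on $I$. Choose a smooth $\pi_+:\R\to(0,1]$ that equals $1$ on $I\cup J\cup\{x,y\}$ and has $\kappa(\pi_+,J)\leq\kappa_0$. By \eqref{eq:stable}, this target has $\Delta_t\geq3c/4$ on $I$.

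For each finite union of closed rational intervals with total length less than $\kappa_0$, fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on the union and has support of measure at most $\kappa_0$. There are countably many such $\chi$, and every finite set lies in some $\{\chi=1\}$. Define
\[
\pi_\chi(w)=\chi(w)\,\pi_+(w)+(1-\chi(w))\,\pi_+(-w).
\]
This target is smooth, positive and integrable. It equals $1$ on $I\cup\{x,y\}$ and has $\kappa(\pi_\chi,-J)\leq2\kappa_0$. By \eqref{eq:stable}, it has $\Delta_t\leq-c/2$ on $I$.

\emph{The contradiction.} Under a maximal coupling of the laws at time $t$, the meeting point has density $p_t(x,\cdot)\wedge p_t(y,\cdot)$. The event $F=\{X_t\in I,\ X_t\neq Y_t\}$ therefore has probability $\int_I\Delta_t^+\diff z$. This is positive for $\pi_+$ and zero for every $\pi_\chi$. Suppose the algorithm exists, and run it on $\pi_+$. It evaluates the target at finitely many points. By countable additivity there is a $\chi$ such that, with positive probability, $F$ occurs and all these points lie in $\{\chi=1\}$. On this event, the run on $\pi_\chi$ with the same random inputs is identical. So $F$ has positive probability for $\pi_\chi$, a contradiction.
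\end{proof}

\subsection{Lower bounds for kernels with hidden labels}
\label{app:lower}

Let $\calX$ consist of six disjoint unit intervals $I_x\ni x$, $I_y\ni y$, $J_x$, $J_y$, $O_+$ and $O_-$. Divide $J_x$ into $n$ equal cells, each labeled $+$ or $-$, and fix $h\in\{0,\frac12\}$. A proposal selects an interval by the following rules and is uniform within it.
\begin{itemize}
\item From $I_x$ it selects $J_x$, and from $I_y$ it selects $J_y$. These proposals are accepted with probability $1-h$. All others are always accepted.
\item From a cell of $J_x$ with label $\pm$ it selects $O_\pm$. From $J_y$ it selects $O_+$ or $O_-$ with equal probability.
\item From $O_\pm$ it selects $O_\mp$ with probability $1/20$, and $O_\pm$ otherwise.
\end{itemize}
The uniform law on $O_+\cup O_-$ is stationary, and $r(x)=r(y)=h$. Since $q\leq1$, the Cauchy--Schwarz inequality gives $K_t\leq12$. Let $\frac12+b$ be the fraction of cells labeled $+$. For $t\geq2$, splitting on the time of entry into $O_+\cup O_-$ gives
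\begin{equation}\label{eq:bias}
P^t(x,O_+)-P^t(y,O_+)=b\,c_t,\qquad\TV_t=h^{t-1}+|b|\,c_t,
\end{equation}
where $c_t=(1-h)\sum_{u=2}^th^{u-2}(0.9)^{t-u}$. In particular $(1-h)(0.9)^{t-2}\leq c_t\leq1$ and $\TV_t\leq3(0.9)^t$. Every call can be answered from at most one label and independent randomness.

\begin{lemma}\label{lem:info}
Fix $h$, $t\geq2$ and $\varepsilon\geq0$. Suppose an implementable coupling with horizon at least $t$ satisfies $\P(\tau>t)\leq C\,\TV_t+\varepsilon$ for all $n$ and all labelings. If $Ch^{t-1}+\varepsilon<\delta\leq c_t/16$, then its expected cost is at least $c_t^2/(64\delta)$ for some labeling.
\end{lemma}

\begin{proof}
Under $\P_\theta$, let the labels be independent and equal to $+$ with probability $\frac12+\theta$. We have $\E_0|b|\leq1/(2\sqrt n)$, so $\P_0(\tau>t)\leq\delta$ for large $n$. For $\theta=4\delta/c_t\leq\frac14$, exactness of the marginals and \eqref{eq:bias} give $\P_\theta(\tau>t)\geq\theta c_t=4\delta$.

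The distinct labels read by the algorithm are independent bits, and their number $M$ is an almost surely finite stopping time. Let $\kl$ denote relative entropy between Bernoulli laws. Wald's information inequality \citep[Lemma 1]{KCG} states that, for any event $F$ determined when the algorithm halts,
\[
\kl\big(\P_0(F),\P_\theta(F)\big)\leq\E_0[M]\,\kl(\tfrac12,\tfrac12+\theta).
\]
Take $F=\{\tau>t\}$. The left side is at least $\delta$, since $\kl(p,p')\geq(\sqrt p-\sqrt{p'})^2$. Also $\kl(\frac12,\frac12+\theta)=-\frac12\log(1-4\theta^2)\leq4\theta^2$. Hence $\E_0[M]\geq\delta/(4\theta^2)=c_t^2/(64\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Take $h=0$. If all labels are $+$, then $\P(\tau>2)\geq\TV_2=\frac12$. A halting run reads labels at finitely many points. Its answers are therefore consistent with a labeling with $b=0$, for some large $n$. There are countably many such labelings, so one of them has $\P(\tau>2)>0$. But it has $\TV_2=0$.

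(b) Lemma~\ref{lem:info} with $h=0$, $t=2$, $C=1$ and $\delta=2\varepsilon$ gives expected cost at least $1/(128\varepsilon)$.

For the dependence on $K$, keep $h=0$ and replace $O_\pm$ by one unit interval $O$, from which proposals are uniform on $O$. Divide each of $J_x$, $J_y$ and $O$ into $n=\lfloor K/10\rfloor$ equal cells. Label the cells of $J_x$, and independently those of $J_y$, by a uniformly random bijection onto the cells of $O$. A proposal from a labeled cell is uniform on the cell it names. Then $q\leq n$, $K_t\leq10n\leq K$ and $\TV_2=0$, so $\P(\tau\leq2)\geq\frac12$.

Suppose the expected cost is at most $c$ for every labeling, and put $M=4c+2$. When the algorithm halts, also reveal the labels at $X_1$ and $Y_1$. On $\{\tau\leq2\}$ they coincide almost surely. By Markov's inequality, with probability at least $\frac14$ a cell of $J_x$ and a cell of $J_y$ with the same label are found among at most $M$ revealed labels. If $M<n$, each newly revealed label creates the first such pair with conditional probability at most $M/(n-M)$. Hence $M\geq n$ or $M^2/(n-M)\geq\frac14$. In either case $M=\Omega(\sqrt K)$. Together with $c\geq1/(128\varepsilon)\geq\frac14$, this proves the claim.

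(c) Apply Lemma~\ref{lem:info} with $h=\frac12$, $\varepsilon=0$ and $\delta=C2^{2-t}$. Its conditions hold for all large $t$. The worst-case expected cost is therefore at least $(1.62)^{t-2}/(256\,C)$ for all large $t$, and so it is unbounded.
\end{proof}

\end{document}
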